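# A Minty-Type Theorem and Variational Inequalities for Discontinuous Generalized Quasi-Monotone Maps

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study the segment variational inequality problem of Kang and Lee for discontinuous maps, with an affine, skew and weakly continuous kernel $\eta$. For arbitrary maps on separable sets, and for Baire maps in general, we give a necessary and sufficient condition for a Minty-type theorem to hold on every weakly compact convex subset. We deduce that the problem is solvable on every nonempty weakly compact convex set for every $M$-$\eta$-quasi-monotone map of the first Baire class. This fails in the second Baire class, already in the plane. Finally, for $\eta(x,y)=x-y$, we consider maps, not assumed measurable, that violate quasimonotonicity at only finitely many pairs on each line. For each $n\ge3$, solvability for all such maps on compact convex subsets of $\mathbb R^n$ is independent of ZFC.

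**Keywords**—$M$-$\eta$-quasimonotone, Variational inequality problem, Minty-type theorem, Baire class, KKM-Fan theorem, Continuum hypothesis.

## 1. INTRODUCTION AND PRELIMINARIES

Throughout, $K$ is a nonempty closed convex set in a real Banach space $X$, and $T:K\to X^*$ is a map. The kernel $\eta:K\times K\to X$ is always assumed to be affine and weakly continuous in each variable, and to satisfy $\eta(x,y)=-\eta(y,x)$. The basic example is $\eta(x,y)=x-y$. We consider three problems.

**(SVIP)** Find $y\in K$ with $\langle T(y),\eta(x,y)\rangle\ge0$ for all $x\in K$.

**(MVIP)** Find $y\in K$ with $\langle T(x),\eta(x,y)\rangle\ge0$ for all $x\in K$.

**(GSVIP)** Find $y\in K$ such that, for every $x\in K\setminus\{y\}$, some point $u$ of the half-open segment $[y,x)$ satisfies $\langle T(u),\eta(x,u)\rangle\ge0$.

The first two are the Stampacchia and Minty problems. The third is due to Kang and Lee [1]. It is suited to discontinuous maps, for which (SVIP) can fail even when $T$ is an increasing function on a compact interval.

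Hadjisavvas and Schaible [2] solved the Stampacchia problem for hemicontinuous quasi-monotone maps on sets with inner points, and Luc [3] treated densely pseudomonotone maps. Aussel and Hadjisavvas [4] removed the inner points by showing that a quasi-monotone map on a weakly compact convex set has a local Minty solution; see [5] for bifunctions. Global Minty solutions need not exist. By results of Daniilidis and Hadjisavvas [6] and John [7], they exist on all weakly compact convex subsets exactly when the map is properly quasi-monotone.

Kang and Lee introduced the larger class of $M$-$\eta$-quasi-monotone maps, for which the quasi-monotone implication is required only densely along segments. Their existence theorem assumes hemicontinuity and an inner point. But a hemicontinuous map of their class is $\eta$-quasi-monotone [1, Proposition 2.3], and the solutions they find solve (SVIP). Other passages from dense to global generalized monotonicity also rest on continuity [3,8]. This leaves open the case in which the new class and the new problem differ from the old ones.

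We treat that case and obtain the following results.

1. There is a substitute for the Minty solution, which we call a *Minty pair*. If $K$ is separable or $T$ is a Baire map, we determine exactly when all nonempty weakly compact convex subsets of $K$ have Minty pairs (Theorem 2.7). Their existence appears to be new even for quasi-monotone maps.
2. For a Baire map on a weakly compact $K$, a weak sign condition on segments suffices for a Minty pair, and hence for a solution of (GSVIP) (Theorem 3.4). It holds for $M$-$\eta$-quasi-monotone maps of the first Baire class (Theorem 3.5). In the second class there may be no solution (Example 1.1).
3. Without measurability, solvability in $\mathbb R^n$, $n\ge 3$, depends on the size of the continuum, even if each line carries only finitely many violations of quasimonotonicity (Theorem 4.2).

Topological terms refer to the norm unless we say otherwise. Put
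$$f(x,y)=\langle T(x),\eta(y,x)\rangle .$$
Then $f(x,\cdot)$ is affine and weakly continuous, and $f(x,x)=0$. We say that $x$ *beats* $y$ if $f(x,y)>0$. Thus $y$ solves (MVIP) exactly when no point beats it. Two points *conflict* if each beats the other, and $V(x)$ denotes the set of points that conflict with $x$.

For $x,y\in K$, put $u_s=(1-s)x+sy$. The *trace* of $T$ on $[x,y]$ is the function $\sigma(s)=\langle T(u_s),\eta(y,x)\rangle$ on $[0,1]$. Since $\eta(u_r,u_s)=(r-s)\eta(y,x)$, we have
$$f(u_s,u_r)=(r-s)\,\sigma(s).\tag{1.1}$$
For $s<r$, therefore, $u_s$ and $u_r$ conflict exactly when $\sigma(s)>0>\sigma(r)$.

Give $Q=[0,1]^{\mathbb N}$ the product topology and the product Lebesgue measure. On intervals, on $Q$ and on their finite products, *negligible* means either "of measure zero" or "meager". Either meaning may be chosen, provided it is kept throughout. By the Fubini and Kuratowski–Ulam theorems [9], a Borel subset of a product is negligible if and only if its sections are negligible outside a negligible set of parameters. We call this the *Fubini property*.

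**DEFINITION 1.1.** The map $T$ is

(i) *$\eta$-quasi-monotone* if no two points conflict;

(ii) *$M$-$\eta$-quasi-monotone* if, for all distinct $x,y\in K$ and $\varepsilon\in(0,1]$, the segment $[\varepsilon x+(1-\varepsilon)y,y]$ contains a point $u\notin V(x)$;

(iii) *$M$-$\eta$-monotone* if each such segment contains a point $u$ with $\langle T(x)-T(u),\eta(x,u)\rangle\ge0$;

(iv) *$Z$-$\eta$-quasi-monotone* if, whenever $x$ and $y$ conflict, the zero set of the trace on $[x,y]$ is not negligible.

**REMARK 1.1.** Notions (ii) and (iii) come from [1], and (iii) implies (ii). The condition $u\notin V(x)$ says that $\langle T(u),\eta(x,u)\rangle>0$ implies $\langle T(x),\eta(x,u)\rangle\ge0$. We exclude $\varepsilon=0$, which would turn (ii) into (i).

**DEFINITION 1.2.** The *Baire maps* form the smallest class of maps $K\to X^*$ that contains the demicontinuous (norm-to-weak\* continuous) maps and is closed under pointwise weak\* limits of sequences. Limits of demicontinuous maps form the *first Baire class*, and limits of those form the *second*.

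The map $T$ is *weak\* Borel* if $\langle T(\cdot),v\rangle$ is Borel for every $v\in X$. It is *upper sign-continuous* (cf. [4]) if $f(y,x)\ge0$ whenever $f(u,x)\ge0$ for all $u\in(y,x)$.

Baire maps are weak\* Borel. By (1.1), hemicontinuous maps are upper sign-continuous.

The following example shows that the conditions of Kang and Lee alone do not give solutions.

**EXAMPLE 1.1.** Let $K=[0,1]^2$ and $\eta(x,y)=x-y$. Put $h(p/q)=(-1)^q q$ for fractions in lowest terms, and $h=0$ at irrational numbers. Define $T=(1,g)$, where
$$g(x_1,x_2)=\begin{cases}-2,&x_1=x_2,\\ 1,&x_1=0<x_2,\\ h(x_2),&\text{otherwise.}\end{cases}$$
Then $T$ is $M$-$\eta$-monotone and of the second Baire class, but (GSVIP) has no solution.

*Proof.* Replace $h$ by zero at fractions with $q>j$. The resulting function $g_j$ is a finite linear combination of indicators of closed sets, so it is of the first class. Moreover, $g_j\to g$ pointwise.

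We have $\langle T(x)-T(u),x-u\rangle=(g(x)-g(u))(x_2-u_2)$. If $[x,y]$ is horizontal, or lies on the diagonal or on the left edge, this is nonnegative for $u=y$. In every other case, $g$ is unbounded above and below on each subsegment of $[x,y]$, because $h$ is so on each interval. Hence $T$ is $M$-$\eta$-monotone.

Given $y$, take $x=(0,y_2)$ if $y_1>0$, take $x=(0,0)$ if $y_1=0<y_2$, and take $x=(1,1)$ if $y=(0,0)$. For $u\in[y,x)$, the number $\langle T(u),x-u\rangle$ equals $-u_1$, $-u_2$ and $u_1-1$, respectively. It is negative in each case. ∎

## 2. A MINTY-TYPE THEOREM FOR GENERALIZED QUASI-MONOTONE MAPS

A quasi-monotone map may leave no point unbeaten. For instance, on the standard simplex in $\mathbb R^3$, let $T$ permute the three vertices cyclically and vanish elsewhere. We therefore replace the unbeaten point by a convex set that is not beaten from outside. Undominated sets of this kind are familiar from social choice theory [10].

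**DEFINITION 2.1.** Let $C\subset D\subset K$ be closed convex sets.

(i) A point $y\in C$ is a *null point of $C$* if $f(y,x)=0$ for all $x\in C$.

(ii) The set $C$ is *undominated in $D$* if no point of $D\setminus C$ beats a point of $C$. Undominated sets are always understood to be closed and convex.

(iii) A pair $(C,y)$ is a *Minty pair of $D$* if $C$ is undominated in $D$ and $y$ is a null point of $C$. That is, $y\in C$ and
$$\langle T(y),\eta(x,y)\rangle=0\quad(x\in C),\qquad \langle T(x),\eta(x,z)\rangle\ge0\quad(x\in D\setminus C,\ z\in C).$$

The pair $(\{y\},y)$ is a Minty pair exactly when $y$ solves (MVIP) on $D$.

**PROPOSITION 2.2.** *If $(C,y)$ is a Minty pair of $D$, then $y$ solves (GSVIP) on $D$. If $T$ is upper sign-continuous, then $y$ solves (SVIP) on $D$.*

*Proof.* Let $x\in D\setminus\{y\}$. If $(y,x)$ meets $C$, then $f(y,x)=0$ by affinity. Otherwise, every $u\in(y,x)$ satisfies $f(u,y)\le0$, and hence $f(u,x)\ge0$ by (1.1). Both assertions follow. ∎

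Let $C\subset K$ be a nonempty separable weakly compact convex set. A subset of $C$ is *total* if the only continuous affine function on $C$ that vanishes on it is zero. A subset is *thin* if it is a countable union of nontotal sets. In finite dimensions, this means that it lies in countably many hyperplanes of the affine hull of $C$.

A *cube in $C$* is a continuous affine map $\varphi:Q\to C$ with total range. We use cubes as in the theory of cube null sets [11, Chapter 6]. They take over the role of inner points.

Write $e_k$ for the coordinate vectors. By truncation, every continuous affine function $g$ on $Q$ has the form
$$g(t)=g(0)+\sum_k c_kt_k,\qquad c_k=g(e_k)-g(0).\tag{2.1}$$

**PROPOSITION 2.3.** *Let $C$ be as above.*

*(a) If $\varphi$ is a cube in $C$ and $W$ is thin, then $\varphi^{-1}(W)$ is negligible.*

*(b) Let $p\in C$, let $\{w_1,w_2,\dots\}\subset C$ be total, and let $0<\varepsilon<1$. Then*
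$$\varphi(t)=p+\varepsilon\sum_{k\ge1}2^{-k}t_k(w_k-p)\tag{2.2}$$
*is a cube. If all $t_k>0$, and $y=\varphi(t)$ beats neither $p$ nor any $w_k$, then $y$ is a null point of $C$.*

*Proof.* (a) If $h$ is a nonzero continuous affine function on $C$, then $h\circ\varphi\ne0$. By (2.1), the zero set of $h\circ\varphi$ is either empty or, for some $k$, meets each line parallel to $e_k$ at most once. It is closed, so it is negligible. Now take countable unions.

(b) The map is continuous and affine, and its values lie in $C$. An affine function that vanishes on its range vanishes at $p$ and at every $w_k$. So $\varphi$ is a cube. With $\beta_k=\varepsilon2^{-k}t_k>0$, we have
$$0=f(y,y)=\Big(1-\sum_k\beta_k\Big)f(y,p)+\sum_k\beta_kf(y,w_k).$$
No term is positive. Hence $f(y,w_k)=0$ for all $k$, and $f(y,\cdot)=0$ on $C$ by totality. ∎

The next proposition is the main step. It constructs an undominated set from the points that are beaten by few others.

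**PROPOSITION 2.4.** *Let $C\subset K$ be a nonempty separable weakly compact convex set with no null point. Suppose that $\varphi^{-1}(V(a))$ is negligible for all $a\in C$ and all cubes $\varphi$ in $C$. Put*
$$P(z)=\{x\in C: x\text{ beats }z\},\qquad H=\{z\in C:P(z)\text{ is thin}\}.$$
*Then $H\ne C$, the set $H$ is undominated in $C$, and*
$$p\in\operatorname{co}\big(H\cup P(p)\big)\quad\Longrightarrow\quad p\in H.\tag{2.3}$$

*Proof.* A point that beats a convex combination of $z_1$ and $z_2$ beats one of them. A point that beats the limit of a sequence beats some term of it. Hence $H$ is convex and closed.

Suppose that $H=C$. Form the cube (2.2) from a dense sequence $(w_k)$ in $C$, with $p=w_1$. By Proposition 2.3(a), there is a $t$ with all $t_k>0$ such that $\varphi(t)$ lies in no $P(w_k)$. By Proposition 2.3(b), $\varphi(t)$ is a null point. This contradiction shows that $H\neq C$.

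To prove (2.3), let $p\in\operatorname{co}\{a_1,\dots,a_m\}$ with $a_i\in H\cup P(p)$, and suppose that $P(p)$ is not thin. The set $P(p)$ is the increasing union of the sets
$$W_j=\{w\in C:\ w\text{ beats every }z\in C\text{ with }\|z-p\|<1/j\}.$$
Fix $j$ so large that $W_j$ is total and contains those $a_i$ that belong to $P(p)$. Choose a dense sequence $(w_k)$ in $W_j$ that includes these $a_i$. Form the cube (2.2) with $\varepsilon\operatorname{diam}C<1/j$. Then every $w_k$ beats every point of $\varphi(Q)$.

For $t$ outside a negligible set, all $t_k$ are positive and $y=\varphi(t)$ satisfies
$$y\notin V(w_k)\ \text{ for all }k,\qquad y\notin P(a_i)\ \text{ for all }a_i\in H.$$
Such a point $y$ beats no $w_k$ and no $a_i$, so it does not beat $p$. By Proposition 2.3(b), it is a null point. This contradiction proves (2.3).

Finally, suppose that $x\in C$ beats $z\in H$. Then $x$ beats each $p\in(x,z)$, so $p\in H$ by (2.3). Since $H$ is closed, $x\in H$. Thus $H$ is undominated. ∎

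For Baire maps, the general case reduces to the separable one.

**PROPOSITION 2.5.** *Let $T$ be a Baire map, $C\subset K$ a weakly compact convex set, and $p\in C$. Suppose that $C$ has no null point and no proper undominated subset containing $p$. Then each finite subset of $C$ containing $p$ lies in a separable closed convex set $C_0\subset C$ with the same two properties.*

*Proof.* For $A\subset C$, let $U(A)$ be the smallest closed convex subset of $C$ that contains $p$ and contains every point of $A$ that beats one of its points. It exists because these properties pass to intersections, and it increases with $A$.

The union of the sets $U(A)$ over all countable $A$ is convex and closed, since any countably many of them lie in a single one. It is undominated in $C$, since a point $x\in C$ that beats a point of $U(A)$ belongs to $U(A\cup\{x\})$. Hence this union is $C$. For each $z\in C$, fix a countable set $A_z$ with $z\in U(A_z)$.

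There are demicontinuous maps $T_1,T_2,\dots$ such that, for every $y$, the functional $T(y)$ lies in the weak\* closure of $\{T_k(y):k\in\mathbb N\}$. Indeed, the class of maps with this property contains the demicontinuous maps and is closed under pointwise weak\* limits of sequences. For $J\subset\mathbb N\times C\times C$, define a weakly continuous map $\pi_J:C\to\mathbb R^J$ by
$$\pi_J(x)=\big(\langle T_k(a),\eta(x,b)\rangle\big)_{(k,a,b)\in J}.$$
For finite $J$, fix a countable set $B_J\subset C$ such that $\pi_J(B_J)$ is dense in $\pi_J(C)$.

In countably many steps, enlarge the given finite set to a countable set $A\subset C$ with the following properties:

- $A$ is closed under midpoints;
- $A_z\subset A$ for all $z\in A$;
- $B_J\subset A$ for all finite $J\subset\mathbb N\times A\times A$.

Let $C_0$ be the closure of $A$. It is separable and convex. An undominated subset of $C_0$ containing $p$ contains $U(A)$, and $U(A)\supset A$. So it equals $C_0$.

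Put $\pi=\pi_{\mathbb N\times A\times A}$. The set $\pi(C_0)$ is compact and dense in $\pi(C)$, so the two sets coincide. Let $y\in C_0$ and $x\in C$, and choose $x'\in C_0$ with $\pi(x')=\pi(x)$. Then
$$\langle T_k(a),\eta(x,b)-\eta(x',b)\rangle=0\qquad(k\in\mathbb N,\ a,b\in A).$$
Let $b\to y$, then let $a\to y$, and then pass to the weak\* closure. This gives $f(y,x)=f(y,x')$. A null point of $C_0$ would therefore be a null point of $C$. ∎

We need the KKM-Fan theorem in the following form.

**THEOREM 2.6.** (See [12].) *Let $D$ be a nonempty compact convex set in a Hausdorff topological vector space, and let $G(x)$, $x\in D$, be closed subsets of $D$. If $\operatorname{co}N\subset\bigcup_{x\in N}G(x)$ for every finite $N\subset D$, then the sets $G(x)$ have a common point.*

**THEOREM 2.7.** *Suppose that $K$ is separable or that $T$ is a Baire map. The following are equivalent.*

*(i) Every nonempty weakly compact convex subset of $K$ has a Minty pair.*

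*(ii) For every separable weakly compact convex set $C\subset K$ with no null point, and every $a\in C$, the set $V(a)\cap C$ is thin in $C$.*

*(iii) For all $C$ and $a$ as in (ii), and every cube $\varphi$ in $C$, the set $\varphi^{-1}(V(a))$ is negligible.*

*Proof.* (i) ⇒ (ii). Suppose that $V(a)\cap C$ is not thin. For some $j$, the set
$$Y=\{y\in V(a)\cap C: f(a,y)\ge1/j\}$$
is total in $C$. The set $D=\operatorname{co}(\{a\}\cup\overline{\operatorname{co}}\,Y)$ is weakly compact, and $a$ beats every point of $D\setminus\{a\}$. A nonempty undominated subset of $D$ must therefore contain $a$. Since every point of $Y$ beats $a$, that subset contains $Y$ and so equals $D$. By (i), $D$ has a null point. As $Y$ is total, this is a null point of $C$, a contradiction.

(ii) ⇒ (iii). This is Proposition 2.3(a).

(iii) ⇒ (i). Let $D\subset K$ be nonempty, weakly compact and convex. If some $y\in D$ is beaten by no point of $D$, then $(\{y\},y)$ is a Minty pair. Otherwise, as in [4], apply Theorem 2.6 to the weakly closed sets $G(x)=\{y\in D:f(x,y)\le0\}$. We obtain $a_1,\dots,a_m\in D$ and a point $p$ such that
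$$p\in\operatorname{co}\{a_1,\dots,a_m\},\qquad a_i\text{ beats }p\text{ for every }i.\tag{2.4}$$

Let $C$ be the intersection of all undominated subsets of $D$ that contain $p$. It is undominated in $D$, and so it contains the $a_i$. An undominated subset of $C$ is also undominated in $D$. Hence no proper one contains $p$. It remains to show that $C$ has a null point.

Suppose that it has none. Put $C_0=C$ if $K$ is separable. Otherwise, take $C_0\supset\{p,a_1,\dots,a_m\}$ from Proposition 2.5. By (iii), Proposition 2.4 applies to $C_0$ and gives a proper undominated subset $H$ of $C_0$. By (2.3) and (2.4), $p\in H$. This contradicts the choice of $C_0$. ∎

**REMARK 2.1.** Condition (ii) is trivial for $\eta$-quasi-monotone maps. Thus every such map, measurable or not, has a Minty pair on every nonempty separable weakly compact convex subset of $K$.

## 3. VARIATIONAL INEQUALITY PROBLEMS FOR DISCONTINUOUS MAPS

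We now verify condition (iii) of Theorem 2.7 for measurable $Z$-$\eta$-quasi-monotone maps. First we identify some maps of this class.

**PROPOSITION 3.1.** *The map $T$ is $Z$-$\eta$-quasi-monotone in each of the following cases.*

*(a) For all distinct $x,y\in K$, the set $V(x)\cap[x,y]$ is negligible in $[x,y]$.*

*(b) $T$ is $M$-$\eta$-quasi-monotone, every trace has a dense set of points of continuity, and negligible means meager.*

*(c) The restriction of $T$ to every segment is locally $\eta$-quasi-monotone.*

*Proof.* Let $x$ and $y$ conflict, so that $\sigma(0)>0>\sigma(1)$. For $0<s<1$, the point $u_s$ lies in $V(x)$ if $\sigma(s)<0$, and in $V(y)$ if $\sigma(s)>0$. This proves (a).

In case (b), suppose that $\sigma$ is continuous and nonzero at $s\in(0,1)$. Then a neighborhood of $u_s$ in $[x,y]$ lies in $V(x)$ or in $V(y)$. This contradicts Definition 1.1(ii) for the pair $x,u_s$ or the pair $y,u_s$. So $\sigma$ vanishes at all its points of continuity in $(0,1)$, and these form a dense $G_\delta$ set.

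In case (c), let $d$ be the infimum of $r-s$ over all $s<r$ with $\sigma(s)>0>\sigma(r)$. By the Lebesgue number lemma, $d>0$. Choose such a pair with $r-s<2d$. Then $\sigma$ vanishes on the nonempty interval $(r-d,s+d)$, since a nonzero value there would give a pair at distance less than $d$. ∎

Locally quasi-monotone continuous maps need not be quasi-monotone [8, Example 2.1]. So the class in Definition 1.1(iv) does not reduce to the class in (i), even under continuity.

We shall use a standard recurrence property.

**PROPOSITION 3.2.** *Let $E$ be a Borel subset of $Q$ or $Q\times Q$, and let $v\neq0$ have finitely many nonzero coordinates. For every $t\in E$ outside a negligible set, there is an $r>0$ with $t+rv\in E$.*

*Proof.* Let $N$ be the Borel set of those $t\in E$ for which no positive rational $r$ works. The translates $N+rv$, $r\in\mathbb Q$, are pairwise disjoint. Regard them as subsets of the product in which the coordinates in the support of $v$ range over $\mathbb R$.

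The translates with $0<r<1$ have equal measure and lie in a set of finite measure. Hence $N$ has measure zero. If $N$ were not meager, it would be comeager in some nonempty open set, and it would meet $N+rv$ for all small $r$. ∎

**PROPOSITION 3.3.** *If $T$ is weak\* Borel and $Z$-$\eta$-quasi-monotone, then condition (iii) of Theorem 2.7 holds.*

*Proof.* Let $C$, $a$ and $\varphi$ be as in that condition. For fixed $y\in C$, the map $\eta(y,\cdot)$ is weakly continuous on $C$ and has separable range. By the Pettis measurability theorem, it is a pointwise norm limit of simple Borel maps. Hence $f(\cdot,y)$ is Borel on $C$. Since each $f(x,\cdot)$ is continuous and $C$ is separable, $f$ is Borel on $C\times C$.

Suppose that $\varphi^{-1}(V(a))$ is not negligible. We shall find a null point of $C$.

*Step 1.* Apply Definition 1.1(iv) to the conflicting pairs $a,\varphi(t)$. By the Fubini property, there are an $s\in(0,1)$ and a nonnegligible Borel set $E\subset\varphi^{-1}(V(a))$ such that the map $\psi=(1-s)a+s\varphi$ satisfies
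$$f(\psi(t),\varphi(t))=0\qquad(t\in E).\tag{3.1}$$

For $t\in E$, we also have $f(\varphi(t),\psi(t))=(1-s)f(\varphi(t),a)>0$. Therefore $E$ is covered by the sets
$$\{t\in E\cap B:\ f(\varphi(t),\psi(t'))\ge1/j\ \text{ for all }t'\in B\},$$
where $j\in\mathbb N$ and $B$ runs through a countable base of $Q$. These sets are Borel, because it suffices to test a countable dense set of $t'$. Replace $E$ by a nonnegligible one. Then
$$\varphi(t')\text{ beats }\psi(t)\qquad(t,t'\in E).\tag{3.2}$$
After deleting the negligible sets of the form $E\cap B$, we may also assume that every nonempty relatively open subset of $E$ is nonnegligible.

*Step 2.* For $t\in E$, put $g_t=f(\psi(t),\varphi(\cdot))$. This continuous affine function on $Q$ vanishes at $t$ by (3.1). It is not identically zero, since $\psi(t)$ is not a null point and $\varphi(Q)$ is total. So one of its coefficients $c_k$ in (2.1) is nonzero.

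By Proposition 3.2, for every $t\in E$ outside a negligible set and for every $k$, the set $E$ contains points $t+re_k$ and $t-r'e_k$ with $r,r'>0$. For such $t$, the function $g_t$ is positive somewhere on $E$, and hence on a nonnegligible subset of $E$. By (3.2) and the Fubini property, the Borel set
$$R=\{(t,t')\in Q\times Q:\ \psi(t)\text{ and }\varphi(t')\text{ conflict}\}$$
is not negligible.

*Step 3.* Apply Definition 1.1(iv) and the Fubini property once more. There are a $\lambda\in(0,1)$ and a nonnegligible Borel set $R'\subset R$ such that
$$f\big(z(t,t'),\varphi(t')\big)=0\ \text{ on }R',\qquad\text{where } z(t,t')=(1-\lambda)\psi(t)+\lambda\varphi(t').\tag{3.3}$$
Put $\alpha=(1-\lambda)s$. Since $\varphi$ is affine, $z(t,t')$ depends only on $\alpha t+\lambda t'$. It is therefore constant in each of the directions $v_k=(\lambda e_k,-\alpha e_k)$.

By Proposition 3.2, there are $(t,t')\in R'$ and numbers $r_k>0$ with $(t,t')+r_kv_k\in R'$ for all $k$. Put $z=z(t,t')$. By (3.3), the function $f(z,\varphi(\cdot))$ vanishes at $t'$ and at every $t'-r_k\alpha e_k$. By (2.1), it vanishes on $Q$. Since $\varphi(Q)$ is total, $z$ is a null point of $C$, a contradiction. ∎

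**THEOREM 3.4.** *Let $T$ be a Baire map, or let $K$ be separable and $T$ weak\* Borel. Suppose that $T$ is $Z$-$\eta$-quasi-monotone. Then every nonempty weakly compact convex subset of $K$ has a Minty pair. Moreover, (GSVIP) is solvable under each of the following conditions.*

*(a) $K$ is weakly compact.*

*(b) $X$ is reflexive, and there are $x_0\in K$ and $\rho>0$ such that $\langle T(x),\eta(x,x_0)\rangle>0$ for all $x\in K$ with $\|x\|>\rho$.*

*(c) $X$ is reflexive, $T$ is upper sign-continuous, and there is a $\rho>0$ such that every $x\in K$ with $\|x\|\ge\rho$ admits a $z\in K$ with $\|z\|<\rho$ and $\langle T(x),\eta(x,z)\rangle\ge0$.*

*In each case, (SVIP) is solvable if $T$ is upper sign-continuous.*

*Proof.* The first assertion follows from Proposition 3.3 and Theorem 2.7. Proposition 2.2 then settles (a).

Under (b), we have $\|x_0\|\le\rho$, since $\eta(x_0,x_0)=0$. Let $(C,y)$ be a Minty pair of $D=\{x\in K:\|x\|\le\rho+1\}$. Suppose that $\|y\|>\rho$. Choose $x\in(y,x_0)$ so close to $y$ that all points of $[y,x]$ have norm greater than $\rho$. For $u\in[y,x)$, the number $f(u,x)$ is a positive multiple of $f(u,x_0)<0$. This contradicts Proposition 2.2.

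Hence $\|y\|\le\rho$, and every segment from $y$ in $K$ has an initial piece in $D$. By (1.1), both conclusions of Proposition 2.2 extend from $D$ to $K$.

Under (c), we use the truncation argument of [1,2]. The set $D=\{x\in K:\|x\|\le\rho\}$ is nonempty, and (SVIP) on $D$ has a solution $y$. Choose $z\in K$ with $\|z\|<\rho$ and $f(y,z)\le0$, taking $z=y$ if $\|y\|<\rho$. For $x\in K$ and small $s>0$, the point $(1-s)z+sx$ lies in $D$. Thus $0\le(1-s)f(y,z)+sf(y,x)$, and so $f(y,x)\ge0$. ∎

For the class of Kang and Lee, we obtain the following.

**THEOREM 3.5.** *Let $K$ be weakly compact, and let $T$ be an $M$-$\eta$-quasi-monotone map of the first Baire class. Then $K$ has a Minty pair, and (GSVIP) is solvable. The same holds for every $M$-$\eta$-quasi-monotone Baire map whose traces have dense sets of points of continuity.*

*Proof.* The traces of a map of the first class are real functions of the first class, so they have dense sets of points of continuity [9]. Apply Proposition 3.1(b) and Theorem 3.4. ∎

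By Example 1.1, the first class cannot be replaced by the second.

**REMARK 3.1.** Theorem 2.6 of [1] assumes hemicontinuity rather than measurability, so it is not formally a special case. Its maps are $\eta$-quasi-monotone, however, and the argument of [4] covers them without inner points. Indeed, if (2.4) holds for such a map, then every $u$ near $p$ is beaten by all the $a_i$. So $u$ beats none of them and does not beat $p$. Thus $p$ is a local Minty solution.

## 4. VARIATIONAL INEQUALITY PROBLEMS FOR NON-BAIRE MAPS

In this section, $\eta(x,y)=x-y$ and $\mathfrak c=2^{\aleph_0}$. To test the measurability assumptions of Section 3, we impose a much stronger monotonicity condition:

**(F)** Every line contains only finitely many conflicting pairs.

A map satisfying (F) is $M$-$\eta$-quasi-monotone. By Proposition 3.1(a), it is also $Z$-$\eta$-quasi-monotone, in both senses. We first show that weak\* Borel measurability is not enough on nonseparable sets.

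**EXAMPLE 4.1.** On the weakly compact convex set $K=\{x\in\ell^2(\mathfrak c):x\ge0,\ \sum_\gamma x_\gamma\le1\}$, there is a bounded weak\* Borel map that satisfies (F) and for which (GSVIP) has no solution.

*Proof.* We have $|K|=\mathfrak c$, and the initial ordinal $\mathfrak c$ has uncountable cofinality. So there is an injection $\gamma:K\to\mathfrak c$ such that $\gamma(y)$ exceeds every index in the support of $y$. Put $b_y=e_{\gamma(y)}$. Each point of $(y,b_y)$ has $\gamma(y)$ as the largest index in its support, so these open segments are pairwise disjoint. Let $G$ be their union. Define $T(u)=-b_u-b_y$ for $u\in(y,b_y)$, and $T(u)=-b_u$ for $u\notin G$.

For $v\in\ell^2(\mathfrak c)$, the function $\langle T(\cdot),v\rangle=-\sum_y v_{\gamma(y)}\mathbf 1_{[y,b_y)}$ is a countable sum of Borel functions. For $u\in(y,b_y)$, we have $\langle T(u),b_y-u\rangle=u_{\gamma(y)}-1<0$. For $u=y$, this pairing equals $-1$ if $y\notin G$, and $y_{\gamma(z)}-1<0$ if $y\in(z,b_z)$. So no $y$ is a solution.

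A point outside $G$ beats nothing. The relative interior points of a chord of $K$ all have the same support. Hence a chord meets $G$ in at most three points, unless it is one of the segments $[y,b_y]$. These contain no conflicting pair, by the preceding computation. ∎

Now let $\mathrm S_n$ be the following statement.

**($\mathrm S_n$)** For every nonempty compact convex $K\subset\mathbb R^n$ and every $T:K\to\mathbb R^n$ satisfying (F), the problem (GSVIP) is solvable.

For Borel maps, this follows from Theorem 3.4. For arbitrary maps, it is related to Kuratowski's characterization of the alephs [13] and to coverings of the plane by clouds [14]. The next proposition is a known type of partition result, due to Davies and to Erdős, Jackson and Mauldin (see [15]). We include its proof.

**PROPOSITION 4.1.** *Let $\mathfrak c\le\aleph_k$, with $k$ finite. One can assign a finite set $\Delta(\ell)\subset\ell$ to each line $\ell$ of $\mathbb R^n$, so that every point belongs to $\ell\setminus\Delta(\ell)$ for at most $k+1$ lines $\ell$.*

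*Proof.* Call a set $S$ of points and lines *saturated* if it contains the line through any two of its points, and the common point of any two of its lines that meet. We prove, by induction on $k\ge0$, the assertion for the points and lines of any saturated set $S$ with $|S|\le\aleph_k$.

For $k=0$, enumerate the lines of $S$, and let $\Delta(\ell)$ consist of the intersections of $\ell$ with the preceding lines.

If $|S|=\aleph_{k+1}$, write $S$ as the union of a continuous increasing chain of saturated sets $S_\xi$ of size at most $\aleph_k$, with $S_0=\emptyset$. Let $\Delta_\xi$ be an assignment for $S_{\xi+1}$. A line $\ell\in S_{\xi+1}\setminus S_\xi$ contains at most one point of $S_\xi$. Add that point to $\Delta_\xi(\ell)$ to obtain $\Delta(\ell)$.

A point of $S_{\xi+1}\setminus S_\xi$ lies on at most one line of $S_\xi$. It belongs to $\ell\setminus\Delta(\ell)$ for at most $k+1$ lines of $S_{\xi+1}\setminus S_\xi$, and for no later line. The total is at most $k+2$. ∎

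**THEOREM 4.2.** *The statement $\mathrm S_n$ is true if $\mathfrak c\ge\aleph_n$, and false if $n\ge3$ and $\mathfrak c\le\aleph_{n-2}$. Consequently, $\mathrm S_n$ holds for all $n$ if and only if $\mathfrak c>\aleph_\omega$. If ZFC is consistent, then $\mathrm S_n$ is independent of ZFC for each $n\ge3$.*

*Proof.* **Suppose that $\mathfrak c\ge\aleph_n$.** Let $P(p)$ be the set of points of $K$ that beat $p$. An unbeaten point solves (GSVIP). So we may assume, as in (2.4), that $p\in\operatorname{co}P(p)$ for some $p$. Among such points, choose one for which the affine hull $L$ of $P(p)$ has the largest dimension $d$. Then $1\le d\le n$.

By Carathéodory's theorem, we can choose an affine basis $a_0,\dots,a_d\in P(p)$ of $L$ whose convex hull contains $p$. All points near $p$ are beaten by every $a_i$. Hence there are nonempty open intervals $I_i\subset(0,\infty)$ such that every $a_i$ beats
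$$y(\lambda)=\frac{\sum_i\lambda_ia_i}{\sum_i\lambda_i}\qquad\text{for all }\lambda\in I_0\times\dots\times I_d .$$
When only $\lambda_i$ varies, $y(\lambda)$ moves injectively along a line through $a_i$. By (F), it lies in $V(a_i)$ for only finitely many values of $\lambda_i$.

We now use the counting argument of [13]. Choose $A_i\subset I_i$ with $|A_i|=\aleph_i$. For $i=d,d-1,\dots,0$ in turn, choose $\lambda_i\in A_i$ such that
$$y(\mu_0,\dots,\mu_{i-1},\lambda_i,\dots,\lambda_d)\notin V(a_i)\qquad\text{for all }\mu_j\in A_j\ (j<i).$$
This is possible because fewer than $\aleph_i$ values are excluded.

The point $y=y(\lambda)$ beats no $a_i$. Since all its weights are positive and $f(y,y)=0$, the function $f(y,\cdot)$ vanishes on $K\cap L$. Also, $y\in\operatorname{co}P(y)$ and all $a_i\in P(y)$, so $P(y)\subset L$ by the maximality of $d$. If $x\in K\setminus L$, then no $u\in(y,x)$ beats $y$, and hence $f(u,x)\ge0$. Thus $y$ solves (GSVIP).

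**Suppose that $n\ge3$ and $\mathfrak c\le\aleph_{n-2}$.** Let $K$ be the closed unit ball, and take $\Delta$ from Proposition 4.1. Each $y\in K$ belongs to $\ell\setminus\Delta(\ell)$ for at most $n-1$ lines. Choose $T_0(y)\ne0$ orthogonal to these lines, with $\langle T_0(y),y\rangle\ge0$. We shall modify $T_0$ on a sparse family of lines.

Any three lines lie in the zero set of a nonzero polynomial of degree at most two. Indeed, this imposes at most nine linear conditions on a space of dimension at least ten. Fix one such *quadric* for each triple of lines. A line that is not contained in a quadric meets it at most twice.

Enumerate $K$ without repetition as $\{y_\xi:\xi<\mathfrak c\}$. We choose recursively $T(y_\xi)$, a vector $d_\xi$ and the line $\ell_\xi=y_\xi+\mathbb Rd_\xi$, subject to three conditions.

1. $y_\xi+d_\xi\in K$ and $\langle T(y_\xi),d_\xi\rangle<0$.
2. $\ell_\xi$ is not contained in the quadric of any three earlier lines.
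3. $\ell_\xi\setminus\{y_\xi\}$ meets no earlier line, and no line that meets five earlier lines in five distinct points, one on each.

Consider stage $\xi$. By condition 3, the earlier punctured lines $\ell_\zeta\setminus\{y_\zeta\}$ are pairwise disjoint. If $y_\xi$ lies on one of them, choose $T(y_\xi)$ with $\langle T(y_\xi),d_\zeta\rangle=-1$, and not a multiple of $y_\xi$. Otherwise, put $T(y_\xi)=T_0(y_\xi)$. In either case, $y_\xi$ does not minimize $\langle T(y_\xi),\cdot\rangle$ on $K$. So the set of vectors satisfying condition 1 has nonempty interior.

A line that meets five earlier lines as in condition 3 lies in the quadric of the first three. By condition 2, each of the other two meets this quadric at most twice. So each set of five earlier lines gives at most four lines to be avoided.

Each line to be avoided excludes only vectors in a subspace of dimension at most $2<n$. A quadric $\{q=0\}$ excludes only vectors $d$ with $q(y_\xi+d)=0$. Thus it suffices that $d_\xi$ avoid the zero sets of fewer than $\mathfrak c$ nonzero polynomials. Their coefficients generate a field of cardinality less than $\mathfrak c$. Every nonempty open set contains a vector whose coordinates are algebraically independent over that field. Hence $d_\xi$ can be chosen.

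Let $G$ be the union of all the punctured lines. By condition 3, every point of $K\cap\ell_\xi$ other than $y_\xi$ has index greater than $\xi$. Therefore $\langle T,d_\xi\rangle<0$ throughout $K\cap\ell_\xi$. It follows that $\ell_\xi$ contains no conflicting pair. Taking $x=y_\xi+d_\xi$, we also see that $y_\xi$ does not solve (GSVIP).

Any other line $\ell$ meets $G$ in at most five points. Indeed, six such points would lie on six different punctured lines, and the last of these would violate condition 3. At all points of $K\cap\ell$ outside $G\cup\Delta(\ell)$, the vector $T=T_0$ is orthogonal to $\ell$. So $\ell$ contains only finitely many conflicting pairs. Thus (F) holds, and $\mathrm S_n$ is false.

The remaining assertions follow because $\mathfrak c\ne\aleph_\omega$, and because $\mathfrak c=\aleph_1$ and $\mathfrak c=\aleph_n$ are each consistent with ZFC if ZFC is consistent [16]. ∎

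**REMARK 4.1.** Every trace of the map just constructed is constant outside a finite set. Hence, under the continuum hypothesis, the words "Baire map" in the second part of Theorem 3.5 cannot be replaced by "map", even in $\mathbb R^3$. Theorem 4.2 does not decide $\mathrm S_n$ when $\mathfrak c=\aleph_{n-1}$.
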